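# Online Differential Privacy for Irreducible Markov Chains: The Worst-Case Error Exponent Is 5/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private version of a Markov chain trajectory is often required to be released in real time and to be a trajectory that the chain could have produced. We determine the worst-case cost of these two requirements under pure $\epsilon$-differential privacy, where words within Hamming distance $k$ are adjacent. On $m$ states, either requirement alone can be met with an expected fraction $O(me^{-\epsilon/k})$ of wrong symbols. We construct irreducible chains on which every mechanism that meets both errs on an expected fraction $\Omega(\min\{1,m^{5/2}e^{-\epsilon/k}\})$ of a sufficiently long trajectory. We then give a mechanism that attains this rate on every irreducible chain, up to a factor $O(\ln\ln m)$. Hence the budget needed for a small constant error rate on the worst irreducible chain is $\epsilon/k=(\frac52+o(1))\ln m$. We do not know how to run this mechanism efficiently, but a second, polynomial-time mechanism needs only $(3+o(1))\ln m$. The online mechanism of Chen, Leahy, Jones and Hale can need a budget linear in $m$.

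## 1 Introduction

Routes through a road network and sequences of operating modes are words over a finite alphabet, and such words can be sensitive. Word differential privacy [1, 2] protects them by making words at Hamming distance at most $k$ hard to tell apart. For words generated by a Markov chain, Chen, Leahy, Jones and Hale [2] asked for mechanisms that are *feasible*, meaning that the output uses only transitions of the chain, and *online*, meaning that each output symbol is released before the next input symbol arrives.

These two requirements interact. Privacy forces an occasional wrong transition, after which the true state may be out of reach. The experiments in [2] show that an output which has left the true route can stay inaccurate, and the authors attribute this to the unknown future. This paper determines how much of that loss is unavoidable on the worst irreducible chain with $m$ states.

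The first contribution is a lower bound. For large $m$ and $3\le\Delta\le m$, we construct a chain with at most $m$ states and at most $\Delta$ successors per state. On long trajectories of this chain, every private, online, feasible mechanism has error rate $\Omega(\min\{1,\Delta m^{3/2}e^{-\epsilon/k}\})$. The input is drawn from the chain itself, and privacy is assumed only between feasible inputs. For $\Delta=m$, the rate is that of randomized response on an alphabet of $m^{5/2}$ symbols, although the chain has only $m$.

The second contribution is a mechanism with error rate $O(m^{5/2}e^{-\epsilon/k}\ln\ln m)$ for every irreducible chain, feasible input and word length. Thus the exponent $5/2$ is exact.

That mechanism uses the solution of an exponentially large zero-sum game. The third contribution is a polynomial-time mechanism with error rate at most $m^3e^{-\epsilon/k}$ on irreducible chains, whenever this quantity is at most one. In contrast, the online mechanism of [2] can be wrong almost everywhere until $e^{\epsilon/k}$ is of order $2^m$.

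Two later papers improve the mechanisms of [2]. Benvenuti, Rao and Hale [3] reduce the offline error using permute-and-flip. Benvenuti and Hale [4] give an online feasible mechanism that steers along shortest paths, and they analyze it with adjacency and error measured in a shortest-path distance. Both papers study particular mechanisms, and we know of no published bounds on the optimal online Hamming error. Bun, Steinke and Ullman [5] separate online from offline privacy in a different model, in which the data are fixed and queries arrive over time.

Recovering from a wrong transition is a pursuit problem. In his proof of the weak Meyniel conjecture, Erde [6] showed by an information-theoretic argument that, on a connected $m$-vertex graph, one cop can intercept a robber walk drawn from any known distribution with probability $\Omega(m^{-1/2})$. The time allowed is $\ln m$ times the diameter. Lemma 2 below is a variant of that result for directed graphs without waiting, with $\ln\ln m$ in place of $\ln m$. We prove the variant in full, but the $m^{-1/2}$ estimate is his. Sets with distinct differences, which drive our lower bound, are a known source of graphs with large cop number [7]. Encoding private bits in parallel routes appears in Sealfon's lower bound for private shortest paths [8].

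Section 2 reviews Markov chains and Section 3 states the problems. Section 4 gives the lower bound and Section 5 the mechanisms. Section 6 works out an example, and Section 7 concludes. Proofs are in the appendices.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_{1:t}=x_1\cdots x_t$. The Hamming distance is $d(x,y)=|\{t: x_t\ne y_t\}|$. Entropy $H$ and mutual information $I$ are in nats. Throughout, $\epsilon>0$, $k\ge1$ is an integer, and $\lambda=\epsilon/k$.

## 2 Preliminaries on Markov Chains

A Markov chain $(S,P,s_0)$ has a finite state space $S$, a transition matrix $P$ and an initial state $s_0$, all public. The successors of a state $u$ form the set $C(u)=\{v:P_{uv}>0\}$. We put $N(u)=|C(u)|$ and $N_{\max}=\max_uN(u)$.

A *walk* is a sequence of states, each a successor of the one before, and its length is its number of transitions. The chain is *irreducible* if there is a walk from any state $u$ to any state $v$. In that case $\operatorname{dist}(u,v)$ is the least length of such a walk. Let $S_t$ be the set of endpoints of walks of length $t$ from $s_0$.

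A word $x\in S^n$ is *feasible* if $s_0x_1\cdots x_n$ is a walk, and $\mathcal L_n$ is the set of feasible words. The symbol at time $0$ of any input or output word is understood to be $s_0$.

## 3 Privacy Background and Problem Statements

### 3.1 Definitions

**Definition 1 (Word Differential Privacy [1, 2]).** A randomized map $M:S^n\to S^n$ is *word $\epsilon$-differentially private* if $\mathbb P[M(x)=y]\le e^\epsilon\,\mathbb P[M(x')=y]$ for all $y$ and all $x,x'\in S^n$ with $d(x,x')\le k$. It is *word $\epsilon$-differentially private on $\mathcal L_n$* if this holds for all such pairs in $\mathcal L_n$.

Our mechanisms satisfy the first condition. Our lower bound assumes only the second, weaker one.

**Definition 2 (Online Feasible Mechanism).** A mechanism is *online and feasible* if it draws each output symbol $y_t$ from a distribution on $C(y_{t-1})$ that depends only on $x_{1:t}$ and $y_{1:t-1}$.

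This definition allows unlimited memory and computation, as well as knowledge of $n$.

**Definition 3 (Worst-Case Error Rate).** Let
$$\mathcal E(m,\epsilon,k)=\sup_{(S,P,s_0)}\ \limsup_{n\to\infty}\ \inf_M\ \max_{x\in\mathcal L_n}\frac{E[d(x,M(x))]}{n}.$$
The supremum is over irreducible chains with at most $m$ states. The infimum is over online, feasible, word $\epsilon$-differentially private mechanisms.

**Remark 1.** Each requirement alone is cheap. Randomized response [9] on all of $S$ is online and has error rate at most $(m-1)e^{-\lambda}$ [2, Theorem 4]. Replacing its output by a nearest feasible word gives an offline feasible mechanism. By the triangle inequality, this at most doubles the error on a feasible input.

### 3.2 Problem Statements

**Problem 1.** Find a lower bound on $\mathcal E(m,\epsilon,k)$.

**Problem 2.** Design an online feasible mechanism whose error on every irreducible chain matches that bound in the exponent of $m$.

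**Problem 3.** Design a polynomial-time online feasible mechanism that is accurate on every irreducible chain with $\epsilon/k=O(\ln m)$.

## 4 A Lower Bound for All Online Mechanisms

This section solves Problem 1. The hard chain consists of two circuits. Each lap has a random length, and no two pairs of lap lengths have the same nonzero difference. This makes it slow for an output that is out of step to rejoin the input. Occasionally the input crosses to the other circuit through one of many gates.

**Definition 4 (Two-Circuit Chain).** Fix a prime $p\ge41$ and set
$$a=2p^2,\qquad T=a\lfloor p/4\rfloor,\qquad r=\frac1{8T},$$
$$\Gamma=\{a+2pi+(i^2\bmod p):0\le i<p\}\subseteq[a,2a-1].$$
Fix $q\in[a]$. For each $b\in\{0,1\}$ there are *track states* $(b,j)$, for $-2a-1\le j\le\max\Gamma$, and *gates* $g(b,i)$, for $i\in[q]$. Call $(b,0)$ the *hub* and $(b,-2a-1)$ the *tail* of track $b$. Write $\bar b=1-b$. The initial state is $(0,0)$, and the transitions are as follows.

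1. From $(b,j)$ with $j<0$, move to $(b,j+1)$.
2. From $(b,j)$ with $0\le j<a$, move to $(b,j+1)$ with probability $1-2r$. Otherwise *exit*: move to the tail of track $\bar b$ with probability $r$, and to each gate $g(\bar b,i)$ with probability $r/q$.
3. From $(b,j)$ with $j\in\Gamma$, move to the hub $(b,0)$ with probability $1/|\{\sigma\in\Gamma:\sigma\ge j\}|$, and otherwise to $(b,j+1)$. From $(b,j)$ with $j\ge a$ and $j\notin\Gamma$, move to $(b,j+1)$.
4. From $g(b,i)$, move to $(b,-a)$, to $(b,-a-i)$, or to the tail of track $b$, each with probability $1/3$.

The set $\Gamma$ is a translate of the Sidon set of Erdős and Turán [10]: every nonzero integer has at most one representation as $\sigma'-\sigma$ with $\sigma,\sigma'\in\Gamma$. By rule 3, the chain started at $(b,a)$ returns to the hub from a uniformly random position $\sigma\in\Gamma$. We call $\sigma$ the *turning point* of that lap.

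**Theorem 1 (Solution to Problem 1).** *There are absolute constants $c>0$ and $m_0$ with the following property. For all integers $m\ge m_0$ and $3\le\Delta\le m$, there is an irreducible aperiodic chain with at most $m$ states and $N_{\max}\le\Delta$ such that, for all $n,\epsilon,k$, every online feasible mechanism $M$ that is word $\epsilon$-differentially private on $\mathcal L_n$ satisfies*
$$E[d(X,M(X))]\ \ge\ c\,n\min\{1,\ \Delta m^{3/2}e^{-\epsilon/k}\}-km^3 .$$
*Here $X\in\mathcal L_n$ is drawn from the chain.*

*Proof:* See Appendix A. ∎

**Remark 2.** An output that fails to take the same gate as the input is lost, with constant probability, for $T\asymp m^{3/2}$ steps. An output that reliably takes the right gate must, by privacy, also enter each of the $q$ gates by mistake at a rate of order $e^{-\lambda}$. These mistakes cost order $T$ steps as well. The product $qTe^{-\lambda}$ is the bound in Theorem 1.

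**Remark 3.** The discussion after Theorem 7 of [2] suggests bounding the online error by putting $N_{\max}$ into the probability of a correct transition. Read as an upper bound of $(N_{\max}-1)/(e^\lambda+N_{\max}-1)$ on the error rate, this cannot hold on all chains for any online feasible mechanism. By Theorem 1, a chain with $N_{\max}=3$ can already require $\lambda\ge\frac32\ln m-O(1)$ for a small constant error rate.

## 5 Online Mechanisms That Recover from Errors

Subsections 5.1 and 5.2 solve Problems 2 and 3, respectively. In this section the chain is irreducible and $|S|=m\ge2$.

### 5.1 A Near-Optimal Mechanism

Reaching a prescribed state at a prescribed time can take order $m^2$ steps, and a single step can offer order $m$ wrong transitions. The first lemma shows that these two difficulties trade off against each other.

**Lemma 1.** *There is a positive integer $\gamma$ such that:*

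*(i) for all $t\ge0$, $u\in S_t$ and $u'\in S_{t+\gamma}$, there is a walk of length exactly $\gamma$ from $u$ to $u'$;*

*(ii) every walk $x_1\cdots x_\gamma$ satisfies $\sum_{t=1}^\gamma N(x_t)\le16m^2$.*

*Proof:* See Appendix B. ∎

Set $R=\lceil\log_2(1+\ln m)\rceil$ and $B=R\gamma$. The second lemma is the variant of Erde's interception bound [6].

**Lemma 2.** *Let $\tau\ge0$ and $u\in S_\tau$, and let $W_\tau$ be the set of walks $z_1\cdots z_B$ with $z_1\in S_{\tau+1}$. There is a randomized pursuit rule that, for $z\in W_\tau$, produces a walk $u\,y_1\cdots y_B$, chooses each $y_t$ after seeing only $z_{1:t}$, and satisfies*
$$\mathbb P[y_B=z_B]\ge(em)^{-1/2}\quad\text{for every }z\in W_\tau.$$

*Proof:* See Appendix C. ∎

**Mechanism 1 (Track and Pursue).** Divide time into blocks $\{\tau+1,\dots,\tau+B\}$ for $\tau=0,B,2B,\dots$, stopping at time $n$. Run the following two stages together.

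1. *Track.* Let $A_t=S_t$ if $t$ is the first time in its block, and $A_t=C(z_{t-1})$ otherwise. Draw $z_t\in A_t$, giving weight $e^\lambda$ to $x_t$ if it lies in $A_t$, and weight $1$ to every other element.
2. *Pursue.* If $z_{\tau+1}\in C(y_\tau)$, output $y_t=z_t$ throughout the block. Otherwise output the walk that the rule of Lemma 2 produces from $y_\tau$ against $z_{\tau+1}z_{\tau+2}\cdots$, using fresh randomness.

The first stage is the online mechanism of [2], restarted in every block. Its output is private and usually correct, but may be infeasible at block boundaries. The second stage restores feasibility without looking at the input.

**Theorem 2 (Solution to Problem 2).** *For every irreducible chain with $m\ge2$ states and all $n,\epsilon,k$, Mechanism 1 is online, feasible and word $\epsilon$-differentially private. For every $x\in\mathcal L_n$ and $t\in[n]$,*
$$\mathbb P[y_t\ne x_t]\le41\,R\,m^{5/2}e^{-\epsilon/k}.$$

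*Proof:* See Appendix D. ∎

Combining Theorem 2 with the case $\Delta=m$ of Theorem 1 gives the main result.

**Corollary 1.** *For $m\ge m_0$ and all $\epsilon,k$,*
$$c\min\{1,\,m^{5/2}e^{-\epsilon/k}\}\ \le\ \mathcal E(m,\epsilon,k)\ \le\ \min\{1,\,41R\,m^{5/2}e^{-\epsilon/k}\}.$$
*In particular, for $0<\alpha<c$, the threshold value of $\epsilon/k$ for $\mathcal E(m,\epsilon,k)\le\alpha$ is*
$$\tfrac52\ln m+\ln\tfrac1\alpha+O(\ln\ln\ln m).$$

### 5.2 An Efficient Mechanism

The rule in Lemma 2 comes from the minimax theorem, and we have no efficient way to compute it. A weaker polynomial bound can be obtained with a lookup table.

For each feasible transition, choose a shortest cycle through it. Let $f(u,v)$ be the number of these cycles, with multiplicity, that use the transition $(u,v)$. Then $f(u,v)\ge1$ for $v\in C(u)$, and
$$f(u):=\sum_vf(u,v)=\sum_vf(v,u),\qquad K:=\sum_uf(u)\le N_{\max}m^2\le m^3.$$

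**Mechanism 2 (Circulation Mechanism).** Suppose $e^\lambda\ge K$, and let $u=y_{t-1}$. If $x_t\in C(u)$, output each $v\in C(u)\setminus\{x_t\}$ with probability $e^{-\lambda}$, and $x_t$ with the remaining probability. If $x_t\notin C(u)$, output $v$ with probability $f(u,v)/f(u)$.

**Theorem 3 (Solution to Problem 3).** *For an irreducible chain and $e^{\epsilon/k}\ge K$, Mechanism 2 is online, feasible and word $\epsilon$-differentially private. For every $x\in\mathcal L_n$ and $t\in[n]$,*
$$\mathbb P[y_t\ne x_t]\le Ke^{-\epsilon/k}\le N_{\max}m^2e^{-\epsilon/k}.$$

*Proof:* See Appendix E. ∎

Breadth-first search from each state computes $f$ in time $O(m^3)$. Each output symbol then takes time $O(N_{\max})$.

## 6 Example

When the true state is not a successor of the last output, Mechanism 4 of [2] picks a successor uniformly. This choice can be exponentially costly.

Let $m\ge3$, $S=\{0,\dots,m-1\}$ and $s_0=0$, with
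$$C(0)=\{0,1\},\qquad C(i)=\{1,i+1\}\ \ (1\le i\le m-2),\qquad C(m-1)=\{0\}.$$
On the feasible input $00\cdots0$, the output of that mechanism is an irreducible Markov chain. It leaves state $0$ with probability $1/(1+e^\lambda)$ and chooses uniformly elsewhere. Its stationary law satisfies $\pi_{i+1}=\pi_i/2$ for $1\le i\le m-2$, and $\pi_0/(1+e^\lambda)=\pi_{m-1}$. The long-run fraction of correct symbols is therefore
$$\pi_0\le(1+e^\lambda)\,2^{2-m}.$$
An error rate of $1/2$ thus requires $\lambda\ge m\ln2-O(1)$. On the same chain, Mechanism 2 has error rate at most $\alpha\in(0,1)$ on every feasible input once $\lambda\ge2\ln m+\ln(2/\alpha)$.

## 7 Conclusion

On the worst irreducible chain with $m$ states, the optimal long-run error rate of private, online, feasible release is $\min\{1,m^{5/2}e^{-\epsilon/k}\}$, up to a factor $O(\ln\ln m)$. It remains open whether that factor can be removed, and whether a polynomial-time mechanism can attain the exponent $5/2$. For a fixed bound $\Delta\ge3$ on $N_{\max}$, Theorems 1 and 3 place the worst-case exponent between $3/2$ and $2$.

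## References

[1] A. Jones, K. Leahy, and M. Hale, "Towards differential privacy for symbolic systems," *American Control Conference*, 2019. arXiv:1809.08634.

[2] B. Chen, K. Leahy, A. Jones, and M. Hale, "Differential privacy for symbolic systems with application to Markov chains," *Automatica*, vol. 152, 2023. arXiv:2202.03325.

[3] A. Benvenuti, H. Rao, and M. Hale, "Differential privacy for symbolic trajectories via the permute-and-flip mechanism," arXiv:2603.28903, 2026.

[4] A. Benvenuti and M. Hale, "Differential privacy for Markov chain state trajectories," arXiv:2608.08341, 2026.

[5] M. Bun, T. Steinke, and J. Ullman, "Make up your mind: The price of online queries in differential privacy," arXiv:1604.04618, 2016.

[6] J. Erde, "A proof of the weak Meyniel conjecture," arXiv:2611.36721, 2026.

[7] P. Bradshaw, S. A. Hosseini, and J. Turcotte, "Cops and robbers on directed and undirected abelian Cayley graphs," *European Journal of Combinatorics*, vol. 97, 2021.

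[8] A. Sealfon, "Shortest paths and distances with differential privacy," arXiv:1511.04631, 2015.

[9] S. L. Warner, "Randomized response: A survey technique for eliminating evasive answer bias," *Journal of the American Statistical Association*, vol. 60, 1965.

[10] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *Journal of the London Mathematical Society*, vol. 16, 1941.

[11] M. Kneser, "Abschätzung der asymptotischen Dichte von Summenmengen," *Mathematische Zeitschrift*, vol. 58, 1953.

[12] J. L. Massey and P. C. Massey, "Conservation of mutual and directed information," *IEEE International Symposium on Information Theory*, 2005.

## Appendix A. Proof of Theorem 1

For $m$ large, Bertrand's postulate gives a prime $p\ge\max\{41,\sqrt m/10\}$ with $20p^2+2\le m$. Use Definition 4 with $q=\min\{\Delta-2,a\}$. The chain has at most $10a+2\le m$ states and $N_{\max}=q+2\le\Delta$. It is irreducible. It is aperiodic because the routes from $g(b,1)$ to the hub through $(b,-a)$ and through $(b,-a-1)$ differ in length by one. Also,
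$$q\ge\Delta/50,\qquad m^{3/2}/2500\le T\le m^{3/2},\qquad T\ge10a. \tag{1}$$
We may assume $n>T$, since otherwise the claim is trivial for $c\le1$.

Let $Y=M(X)$ and $D=E[d(X,Y)]$, and let $\mathcal F_t$ be generated by $X_{1:t}$ and $Y_{1:t}$. Because $M$ is online, given $\mathcal F_t$ the future of $X$ follows the chain from $X_t$. When convenient, we let $X$ continue past time $n$.

We use two facts about walks.

**(F1)** A state $(b,j)$ with $j>-a$ and $j\ne0$ has the single predecessor $(b,j-1)$.

**(F2)** If a walk is at the hub $(b,0)$ at time $t'$, then there is $\sigma'\in\Gamma\cup\{-1\}$ such that, for $0\le i<a$, it is at $(b,\sigma'-i)$ at time $t'-1-i$, provided it has started by then. In particular, two visits to the same hub are more than $a$ steps apart.

Fact (F1) is read off from Definition 4. The predecessors of the hub are the states $(b,\sigma')$ with $\sigma'\in\Gamma\cup\{-1\}$, so (F2) follows by applying (F1) repeatedly.

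### A.1 Errors persist

**Claim 1.** *Suppose $X_t=(b,j)$ with $0\le j<a$, and $Y_t\ne X_t$. Given $\mathcal F_t$, with probability at least $1/2$ we have $Y_u\ne X_u$ for all $u\le n$ with $t\le u<t+T$.*

The probability that $X$ exits during the next $T$ steps is at most $2rT=1/4$. Suppose that it does not exit, and that the two walks first meet at a time $t'\in(t,t+T)$. By (F1), they meet at the hub $(b,0)$.

Let $\sigma$ be the turning point of the lap that $X$ has just finished, and put $u=t'-1-(\sigma-a)$. Then $t<u<t'$ and $X_u=(b,a)\ne Y_u$. By (F2),
$$Y_u=(b,j'),\qquad j'=\sigma'-\sigma+a\quad\text{for some }\sigma'\in\Gamma\cup\{-1\}.$$
If $j'<0$, then $\sigma'=-1$, so $j'$ determines $\sigma$. Otherwise $\sigma'\in\Gamma$ and $\sigma'-\sigma=j'-a\ne0$, so $j'$ determines $\sigma$ by the Sidon property.

A meeting therefore requires a visit of $X$ to $(b,a)$, at some time $u$, after which the turning point takes the one value determined by $Y_u$. Given $\mathcal F_u$, this has probability at most $1/p$. Visits to $(b,a)$ are more than $a$ steps apart, so the window contains at most $T/a\le p/4$ of them. A union bound contributes another $1/4$, which proves the claim.

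### A.2 Hits, misses and false alarms

Call a time $t\in[n-T]$ *active* if $X_{t-1}=Y_{t-1}=(b,j)$ for some $b$ and some $0\le j\le a-2$. An active time is

- a *hit* if $X_t$ is a gate and $Y_t=X_t$;
- a *miss* if $X_t$ is a gate and $Y_t\ne X_t$;
- a *false alarm* if $X_t=(b,j+1)$ and $Y_t$ is a gate.

Let $U$, $U_{\rm hit}$, $U_{\rm miss}$ and $U_{\rm fa}$ count the active times and these three kinds. At an active time the input moves to a gate with probability $r$, so
$$E[U_{\rm hit}]+E[U_{\rm miss}]=rE[U]. \tag{2}$$

**Claim 2.** *If $t$ is a miss or a false alarm, then given $\mathcal F_t$, with probability at least $1/6$ we have $Y_u\ne X_u$ for all $t\le u<t+T$.*

For a false alarm, this follows from Claim 1. For a miss, let $X_t=g(\bar b,i)$. We exhibit one value of $X_{t+1}$ for which $X$ reaches the hub $(\bar b,0)$ at a time $t'\le t+2a+1\le n$ when $Y$ cannot be there.

*Case 1: $Y_t$ is not a gate.* Then $Y_t$ is $(b,j+1)$ or the tail of track $\bar b$. Take $X_{t+1}=(\bar b,-a)$, so that $t'=t+1+a$. If $Y_{t'}=(\bar b,0)$, then by (F2) the state $Y_{t+1}$ is $(\bar b,-a)$ or has a positive position on track $\bar b$. No such state is a successor of $Y_t$.

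*Case 2: $Y_t=g(\bar b,i')$ with $i'\ne i$.* Take $X_{t+1}=(\bar b,-a-i)$, so that $t'=t+1+a+i$. A walk from $Y_t$ first reaches the hub at time $t+1+a+i''$ for some $i''\in\{0,i',a+1\}$, and $i''\ne i$. By (F2), any later visit comes after time $t+1+2a\ge t'$.

In both cases the chosen value has probability $1/3$. Moves from negative positions are forced, so $Y_{t'}\ne X_{t'}$ implies that the walks differ throughout $[t,t']$. Applying Claim 1 at time $t'$ proves Claim 2.

Every miss and every false alarm starts a different maximal run of errors. Hence
$$D\ge\frac T6\big(E[U_{\rm miss}]+E[U_{\rm fa}]\big). \tag{3}$$

### A.3 Privacy forces false alarms

**Claim 3.** *With $\theta=\min\{1,2qe^{-\lambda}\}$,*
$$rE[U_{\rm fa}]\ge\frac\theta{12}E[U_{\rm hit}]-\frac k2. \tag{4}$$

Call a hit or false alarm at time $t$ *closed* if $X_{t+1}$ is the tail of track $\bar b$. Let $U'_{\rm hit}$ and $U'_{\rm fa}$ count the closed ones. Conditioning on $\mathcal F_t$ gives
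$$E[U'_{\rm hit}]=\tfrac13E[U_{\rm hit}],\qquad E[U'_{\rm fa}]=rE[U_{\rm fa}]. \tag{5}$$

For feasible words $x$ and $y$, let $J(x,y)$ be the set of closed hits and closed false alarms. At a time $t\in J(x,y)$, switch $x_t$ between the gate $y_t$ and the state $(b,j+1)$. This exchanges a closed hit with a closed false alarm, and the new input is feasible.

The switch does not change $J$. It could affect only the times $t-1$ and $t+1$, and neither is in $J$ before or after the switch, because $x_t$ is not a tail and $x_{t+1}$ is a tail. So the switches partition the pairs $(x,y)$ into classes. In each class, $y$ and $J$ are fixed and $x$ takes $2^{|J|}$ values.

Fix a class and let $\ell=|J|$. Turning one hit into a false alarm multiplies $\mathbb P[X=x]$ by
$$\frac{(1-2r)\,r}{(r/q)(1/3)}=3q(1-2r)\ge2q.$$
Turning $k$ hits into false alarms gives a feasible input at distance $k$. By privacy, this multiplies $\mathbb P[X=x,Y=y]$ by at least $(2q)^ke^{-\epsilon}\ge\theta^k$.

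Let $w_i$ be the total probability of the members of the class with exactly $i$ closed false alarms. Summing over all such $k$-fold switches gives
$$\binom{i+k}{k}w_{i+k}\ge\theta^k\binom{\ell-i}{k}w_i .$$
If $i+k\le\theta\ell/2$, then
$$\binom{\ell-i}k\Big/\binom{i+k}k\ge\Big(\frac{\ell-i-k+1}{i+k}\Big)^k\ge\theta^{-k},$$
and so $w_{i+k}\ge w_i$.

Thus, within each residue class modulo $k$, the weights are nondecreasing on $[0,\theta\ell/2]$. The weighted mean of those indices is at least half the largest of them, hence at least $(\theta\ell/2-k)/2$. Indices above $\theta\ell/2$ also exceed this value. So the conditional mean of $U'_{\rm fa}$ on any class of positive probability is at least $\theta\ell/4-k/2$.

Since $\ell\ge U'_{\rm hit}$, averaging over classes gives $E[U'_{\rm fa}]\ge\theta E[U'_{\rm hit}]/4-k/2$. Together with (5), this is (4).

### A.4 Combining the estimates

Substitute (4) into (3) and use (2) and $r=1/(8T)$. This gives
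$$D\ge\kappa E[U]-\tfrac23kT^2, \tag{6}$$
where
$$\kappa=\min\Big\{\frac1{48},\frac{T\theta}{72}\Big\}=\min\Big\{\frac1{48},\frac{qTe^{-\lambda}}{36}\Big\}.$$

It remains to bound $E[U]$. Cut $X$ at its visits to the two hubs. Each piece lasts at most $3a+2$ steps. With probability at least $1-2ra\ge39/40$, a piece has no exit and so spends $a-1$ steps at positions $0,\dots,a-2$. The expected number of $t\in[n-T]$ with $X_{t-1}$ at such a position is therefore at least
$$\frac{39}{40}(a-1)\Big\lfloor\frac{n-T}{3a+2}\Big\rfloor\ge0.3(n-T)-a\ge0.3n-T.$$
Each such time is active unless $Y_{t-1}\ne X_{t-1}$, so $E[U]\ge0.3n-T-D$.

By (6), $(1+\kappa)D\ge0.3\kappa n-kT^2$. As $\kappa\le1/48$, it follows that $D\ge\kappa n/4-kT^2$. The estimates (1) now give the theorem. ∎

## Appendix B. Proof of Lemma 1

For a state $v$, let $\Lambda_v$ be the set of lengths of closed walks at $v$, including $0$. This set is closed under addition. Define
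$$\omega=\max_v|\Lambda_v\cap[1,2m]|,\qquad j=\lceil4m/\omega\rceil,\qquad\gamma=2m(j+1).$$
Since $1\le\omega\le2m$, we have $\gamma\omega\le2m(4m+2\omega)\le16m^2$.

*Part (ii).* Consider a walk $x_1\cdots x_m$ and a state $v$. Each $t\in[m]$ with $v\in C(x_t)$ gives a closed walk at $v$: go to $x_1$ by a shortest route, follow $x$ to $x_t$, and step to $v$. The lengths $\operatorname{dist}(v,x_1)+t$ are distinct and lie in $[1,2m]$, so there are at most $\omega$ such $t$. Summing over $v$ gives $\sum_{t=1}^mN(x_t)\le m\omega$. A walk with $\gamma$ states splits into $\gamma/m$ such pieces, so its sum is at most $\gamma\omega\le16m^2$.

*Part (i).* Let $v$ attain $\omega$, and put $\Lambda=\Lambda_v\cap[0,2m]$ and $\varrho=\gcd\Lambda$. For any transition $(s,s')$, the set $\Lambda$ contains both
$$\operatorname{dist}(v,s)+1+\operatorname{dist}(s',v)\qquad\text{and}\qquad\operatorname{dist}(v,s')+\operatorname{dist}(s',v).$$
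Hence $\operatorname{dist}(v,s')\equiv\operatorname{dist}(v,s)+1\pmod\varrho$. It follows that any two walks with the same endpoints have lengths congruent modulo $\varrho$.

Let $g=\max\Lambda$, and let $A$ be the image of $\Lambda$ in the group $G=\varrho\mathbb Z/g\mathbb Z$. Then $A$ contains $0$, has $\omega$ elements and generates $G$. Also $|G|\le2m$.

We use a standard consequence of Kneser's theorem [11]. That theorem states that if $G_0$ is the stabilizer of the $j$-fold sumset $jA$ in a finite abelian group, then
$$|jA|\ge j|A+G_0|-(j-1)|G_0|.$$
Suppose $jA\ne G$. Then $G_0\ne G$, so $A$ meets at least two cosets of $G_0$. Therefore $|A+G_0|-|G_0|\ge|A+G_0|/2\ge\omega/2$. This gives $|jA|>j\omega/2\ge2m$, which is impossible. So $jA=G$.

Consequently, every multiple $\ell$ of $\varrho$ with $\ell\ge2mj$ lies in $\Lambda_v$. Indeed, some sum of $j$ elements of $\Lambda$ is congruent to $\ell$ modulo $g$. That sum is at most $\ell$, and copies of $g$ make up the difference.

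Now let $u\in S_t$ and $u'\in S_{t+\gamma}$, and put
$$\ell=\gamma-\operatorname{dist}(u,v)-\operatorname{dist}(v,u')\ge2mj.$$
There are walks from $s_0$ to $u'$ of lengths $t+\gamma$ and $t+\gamma-\ell$, so $\varrho$ divides $\ell$. The required walk goes from $u$ to $v$, follows a closed walk of length $\ell$, and continues to $u'$. ∎

## Appendix C. Proof of Lemma 2

There are finitely many deterministic rules and finitely many words in $W_\tau$. By the minimax theorem, it suffices to treat a random $Z\in W_\tau$ with an arbitrary known law, and to achieve the stated probability on average over $Z$.

*Choosing when to start.* For $0\le j\le R$, let $h_j=H(Z_B\mid Z_{1:B-j\gamma})$. Then $h_0=0$, $h_R\le\ln m$, and
$$\sum_{j=1}^R2^{j-R}\big(h_j-\tfrac12h_{j-1}\big)=h_R.$$
The weights sum to $2(1-2^{-R})$, and $2^R-1\ge\ln m$. Hence some $j\in[R]$ satisfies
$$h_j-\tfrac12h_{j-1}\le\frac{\ln m}{2(1-2^{-R})}\le\frac{1+\ln m}2. \tag{7}$$
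Fix this $j$, and put $t_0=B-j\gamma$ and $t_1=t_0+\gamma$.

*The rule.* Given $(Z_{1:t_0},Z_B)$, let $V$ be a conditionally independent copy of $Z$, and let $\mu$ be the joint law of $(Z,V)$. Under $\mu$ the pair is exchangeable, $V_{1:t_0}=Z_{1:t_0}$, and $V_B=Z_B$.

The rule imitates $V$ without seeing the future.

1. Follow any fixed walk from $u$ for $t_0$ steps. This ends in $S_{\tau+t_0}$.
2. Draw $v_{1:t_1}$ from $\mu(v_{1:t_1}\mid z_{1:t_0})$. Since $v_{t_1}\in S_{\tau+t_1}$, Lemma 1(i) gives a walk that arrives at $v_{t_1}$ at step $t_1$. Follow it.
3. For $t_1\le t<B$, on receiving $z_{t+1}$, draw $v_{t+1}$ from $\mu(v_{t+1}\mid z_{1:t+1},v_{1:t})$ and output it. If the conditioning event has $\mu$-probability zero, take any successor of $v_t$ instead.

All of these moves are feasible. Let $\nu$ be the resulting joint law of $(z,v)$. On the support of $\mu$,
$$\frac{\mu(z,v)}{\nu(z,v)}=\frac{\mu(v_{1:t_1}\mid z_{1:t_1})}{\mu(v_{1:t_1}\mid z_{1:t_0})}\prod_{t=t_1}^{B-1}\frac{\mu(z_{t+1}\mid z_{1:t},v_{1:t})}{\mu(z_{t+1}\mid z_{1:t})}.$$

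*The information bound.* Under $\mu$, define
$$I_t=I(Z_{1:t};V_{1:t}\mid Z_{1:t_0}),\qquad\delta_t=I(Z_{t+1};V_{1:t}\mid Z_{1:t}).$$
Taking logarithms and expectations in the preceding identity gives
$$E_\mu[\ln(\mu/\nu)]=I_{t_1}+\sum_{t=t_1}^{B-1}\delta_t.$$
The chain rule, used as in the conservation law for directed information [12], gives
$$I_{t+1}-I_t=\delta_t+I(V_{t+1};Z_{1:t+1}\mid V_{1:t})\ge\delta_t+I(V_{t+1};Z_{1:t}\mid V_{1:t})=2\delta_t.$$
The last equality holds by exchangeability. Hence $E_\mu[\ln(\mu/\nu)]\le(I_{t_1}+I_B)/2$.

The words $Z$ and $V$ are independent given $(Z_{1:t_0},Z_B)$. By data processing,
$$I_B\le H(Z_B\mid Z_{1:t_0})=h_j,\qquad I_{t_1}\le I(Z_{1:t_1};Z_B\mid Z_{1:t_0})=h_j-h_{j-1}.$$
With (7), this yields $E_\mu[\ln(\mu/\nu)]\le(1+\ln m)/2$.

Finally, $v_B=z_B$ on the support of $\mu$. By Jensen's inequality,
$$\nu[v_B=z_B]\ge E_\mu[\nu/\mu]\ge\exp\big(-E_\mu[\ln(\mu/\nu)]\big)\ge(em)^{-1/2}.$$
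Since $y_B=v_B$, the lemma follows. ∎

## Appendix D. Proof of Theorem 2

*Feasibility.* For any input in $S^n$, each block of $z$ is a word of $W_\tau$ or a prefix of one. By induction over blocks, $y_\tau\in S_\tau$ and the output is a walk from $s_0$. Both stages are online.

*Privacy.* The set $A_t$ is determined by $t$ and $z_{t-1}$. Whatever the value of $x_t$, each element of $A_t$ is drawn with probability between
$$\frac1{e^\lambda+|A_t|-1}\qquad\text{and}\qquad\frac{e^\lambda}{e^\lambda+|A_t|-1}.$$
Changing at most $k$ input symbols therefore changes the probability of any word $z$ by a factor of at most $e^{k\lambda}=e^\epsilon$. The output $y$ is a post-processing of $z$.

*Accuracy.* Fix $x\in\mathcal L_n$, and call a block *clean* if $z=x$ throughout it. If $z$ has agreed with $x$ so far in the block, then $x_t\in A_t$, and $z_t\ne x_t$ has probability at most $|A_t|e^{-\lambda}$. By a union bound and Lemma 1(ii), a block fails to be clean with probability at most
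$$(m+16Rm^2)e^{-\lambda}\le\eta:=17Rm^2e^{-\lambda}.$$

Let $\beta_i=\mathbb P[y_{iB}\ne x_{iB}]$, so that $\beta_0=0$. If $y_{iB}=x_{iB}$ and the next block is clean, then $y=x$ throughout that block. If $y_{iB}\ne x_{iB}$ and the next block is clean and complete, then its last output symbol is correct with conditional probability at least $(em)^{-1/2}$. This is because the mechanism either copies $z$ or applies Lemma 2 with fresh randomness. Therefore
$$\beta_{i+1}\le\eta+\big(1-(em)^{-1/2}\big)\beta_i,$$
and by induction $\beta_i\le\eta\sqrt{em}$.

For any time $t$ in the block that follows time $iB$, we conclude that
$$\mathbb P[y_t\ne x_t]\le\beta_i+\eta\le\eta(1+\sqrt{em})\le41Rm^{5/2}e^{-\lambda},$$
where the last step uses $m\ge2$. ∎

## Appendix E. Proof of Theorem 3

The mechanism is online and feasible by construction. Since $N(u)\le f(u)\le K\le e^\lambda$, every $v\in C(u)$ is output with probability between $e^{-\lambda}$ and $1$, whatever the value of $x_t$. Changing at most $k$ input symbols therefore changes the probability of any output word by a factor of at most $e^\epsilon$.

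Fix $x\in\mathcal L_n$. We show by induction on $t$ that
$$\mathbb P[y_t=v]\le e^{-\lambda}f(v)\qquad\text{for all }v\ne x_t. \tag{8}$$
This holds at $t=0$. Let $t\ge1$ and $v\ne x_t$, and let $u$ be a predecessor of $v$.

If $u=x_{t-1}$, then $x_t\in C(u)$, so
$$\mathbb P[y_{t-1}=u,\,y_t=v]\le e^{-\lambda}\le e^{-\lambda}f(u,v).$$

If $u\ne x_{t-1}$, the move from $u$ to $v$ has probability $e^{-\lambda}$ or $f(u,v)/f(u)$, and the first of these is at most the second. The induction hypothesis then gives
$$\mathbb P[y_{t-1}=u,\,y_t=v]\le e^{-\lambda}f(u)\cdot\frac{f(u,v)}{f(u)}=e^{-\lambda}f(u,v).$$

Summing over $u$ and using $\sum_uf(u,v)=f(v)$ proves (8). Summing (8) over $v\ne x_t$ gives $\mathbb P[y_t\ne x_t]\le Ke^{-\lambda}$. ∎
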